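# A short proof of the Pallottino–Scutellà bound for reoptimizing shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pallottino and Scutellà reoptimize a shortest path tree after arbitrary changes of the arc costs, in a strongly connected graph with no negative cycle before or after the change. Their algorithm performs $k$ hanging rounds and $h$ starpath phases. We give a short, self-contained proof that it is correct and can be implemented in $O(m+h(m+n\log n)+kn)$ time, with their bounds on $h$ and $k$. The proof covers every linear time rule that selects starpaths with a non-empty outgoing star, as their two rules do.

**Keywords:** shortest paths, reoptimization, label setting.

## 1 Reoptimization bounds and their proofs

When a network is solved repeatedly under changing costs, the previous shortest path tree is a natural starting point. Gallo [8] treated a decrease on one arc, and Fujishige [7] decreases on the arcs around one node. Each needs one run of Dijkstra's algorithm [3].

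Pallottino and Scutellà [16] allowed any set of arcs to change in either direction. A *dual phase* first reattaches pieces of the old tree in $k$ rounds. Then each of $h$ *primal phases* absorbs the decreases on a *starpath*, which is a path with a star at each end. Their main result, Theorem 3 of [16], bounds the running time in terms of $h$ and $k$. For the correctness and the complexity of the dual phase, its proof relies on two other papers [14, 15]. The algorithm was later implemented by Festa, Fugaro and Guerriero [5].

A weaker bound, with $h$ and $k$ replaced by their worst case values, follows quickly by iterating Fujishige's procedure, or from the hybrid algorithm of Dinitz and Itzhak [4]. Those arguments do not give the theorem itself. One primal phase can absorb $n-1$ decreases along a single path, and for $h=0$ and bounded $k$ the theorem gives linear time. For the same reasons, it is not implied by the recent randomized $m^{1+o(1)}$ algorithm of Hair, Li, Li and Zhang [11].

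We prove the theorem with the actual values of $h$ and $k$. The only non-elementary result that we use is the time bound for Fibonacci heaps. Both kinds of phase are handled by one lemma about a cut, together with three observations.

- The hanging test is stated in terms of all the ancestors and descendants of a node, but it is equivalent to a test on that node alone.
- An arc that stops obstructing this test never obstructs it again, so it can be discarded.
- The support of a starpath is a cheapest path of the whole graph, whatever the endpoints. This determines the distances along it in one line.

The algorithm, including the notions of hangable node, starpath and support, is due to [14, 15, 16]. We follow the definitions in the technical report version of [16], which is also our source for the content of [14, 15]. The cut lemma is Dijkstra's argument combined with the IN criterion of Crauser, Mehlhorn, Meyer and Sanders [2], in the dynamic form studied by Kainer and Träff [12] (see also Garg [9]). The implementations in [12] maintain the required minima with heaps or sorted lists. We instead adapt the current-arc technique of flow algorithms [1]. Treating a whole path of non-positive arcs with one Dijkstra computation has a precedent, for integer costs, in Goldberg's scaling algorithm [10]. Our contribution is the three observations and the proof built from them.

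Section 2 fixes the notation. Section 3 describes the algorithm and proves the theorem.

## 2 The problem

Let $G=(N,A)$ be a strongly connected directed graph with $n\ge2$ nodes and $m$ arcs, so that $m\ge n$. We write $FS(v)$ and $BS(v)$ for the sets of arcs leaving and entering $v$. The old costs $c$ and the new costs $c'$ are real, and neither has a negative cycle. We are given a root $r$, a shortest path tree $T$ for $c$, and the vector $\pi$ of distances from $r$ under $c$. We must find a shortest path tree for $c'$. Additions, subtractions and comparisons take unit time.

For a cost vector $w$ with no negative cycle and a vector $\pi$ with $\pi_r=0$, the *reduced costs* are
$$\bar w_{uv}=w_{uv}+\pi_u-\pi_v .$$
Reduction preserves the cost of every cycle and subtracts $\pi_v$ from the cost of every path from $r$ to $v$ (see [13]). Throughout, $d_v$ denotes the distance from $r$ to $v$ under $\bar w$. Hence
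$$\pi+d\ \text{ is the distance vector for } w. \tag{1}$$

It is enough to compute distances. Once $\pi$ is the distance vector for $w$, a search from $r$ along the arcs of zero reduced cost yields a shortest path tree in $O(m)$ time.

## 3 The reoptimization scheme

The algorithm maintains $\pi$ and a set $K^-$ of *pending* arcs, whose change of cost is postponed. Initially
$$K^-=\{(u,v)\in A:\ \bar c'_{uv}<0\}.$$
The *working cost* $w$ equals $c$ on the pending arcs and $c'$ on all the others. To *release* an arc is to remove it from $K^-$. No arc is ever added to $K^-$.

Since $\bar c\ge0$ initially, every pending arc has $c'_{uv}<c_{uv}$. So a release lowers the working cost, and $w\ge c'$ at all times. In particular, $w$ never has a negative cycle.

Every phase consists of three steps:

1. release some pending arcs;
2. compute $d$ and set $\pi:=\pi+d$;
3. release every pending arc that now has $\bar c'_{uv}\ge0$.

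The first phase is the dual phase, and it releases nothing in step 1. Primal phases follow as long as $K^-\neq\emptyset$, and each releases the pending arcs of one starpath in step 1. At the end of every phase,
$$\pi \text{ is the distance vector for } w,\qquad K^-=\{(u,v)\in A:\ \bar c'_{uv}<0\}. \tag{2}$$
Indeed, by (1) the first assertion holds after step 2, and it implies $\bar w\ge0$. Step 3 only lowers costs, so no distance rises. It also keeps $\bar w\ge 0$, so no distance falls. The arcs still pending have $\bar c'<0$, while all others have $\bar c'=\bar w\ge0$.

When $K^-$ is empty we have $w=c'$, so (2) solves the problem. It remains to perform step 2 efficiently and to count the phases.

### 3.1 A simple case: a set covering the negative arcs

Suppose that $d$ is known on a set $S$ of nodes such that
$$r\in S,\quad\text{and every arc with } \bar w_{uv}<0 \text{ has at least one end in } S. \tag{3}$$
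Call the nodes outside $S$ *open*. For an open node $v$, define the following minima over the arcs $(u,v)\in BS(v)$, an empty minimum being $+\infty$:
$$\delta_v=\min\{d_u+\bar w_{uv}:\ u\in S\},\qquad \alpha_v=\min\{\bar w_{uv}:\ u\notin S\}.$$
Let $\Delta$ be the least $\delta_v$ over the open nodes. Clearly $d_v\le\delta_v$, and $\alpha_v\ge0$ by (3).

**Lemma 1:** *If (3) holds and $S\ne N$, then $\Delta=\min\{d_v: v\notin S\}$. Moreover, every open node $v$ with $\delta_v\le\Delta+\alpha_v$ has $d_v=\delta_v$.*

**Proof:** Take a shortest path to an open node $v$, and let $(x,y)$ be the arc by which it leaves $S$ for the last time. The later arcs are non-negative by (3), so $d_v\ge d_x+\bar w_{xy}\ge\Delta$. Together with $d_v\le\delta_v$, this gives the first claim.

Let $(u,v)$ be the last arc of the path. Then $d_v=d_u+\bar w_{uv}$ is at least $\delta_v$ if $u\in S$, and at least $\Delta+\alpha_v$ if $u$ is open. The second claim follows. □

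To *settle* an open node whose distance is known is to add it to $S$ and scan its forward star to update the $\delta$'s. This preserves (3). Initializing and updating the $\delta$'s takes $O(m)$ time in a whole phase.

**Corollary 1:** *Given $d$ on a set satisfying (3), all of $d$ can be computed in $O(m+n\log n)$ time.*

**Proof:** Repeatedly settle an open node with $\delta_v=\Delta$, as Lemma 1 permits. This is Dijkstra's algorithm. It needs at most $n$ insertions, $n$ extractions of the minimum and $m$ key decreases, which a Fibonacci heap performs in $O(m+n\log n)$ total time [6]. □

### 3.2 The two kinds of phase

#### 3.2.1 The dual phase

In this phase $\bar w\ge0$. The arcs of $T$ with $\bar w_{uv}=0$ form a spanning forest. We start with $S$ equal to the node set of its component containing $r$, and write $n_r$ for the size of this set. Then $d=0$ on $S$, and (3) holds.

Let $F$ be the part of the forest induced by the currently open nodes. For an open node $v$, let $R(v)$ consist of $v$ and its ancestors and descendants in $F$.

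**Definition 1:** An open node $v$ is *hangable* if
$$\delta_v\le\delta_u\quad\text{and}\quad\delta_v\le\Delta+\alpha_u\qquad\text{for all } u\in R(v).$$

This is the test of [16, Section 3.2.1]. There, as here, $\alpha_u$ ranges over all arcs entering $u$ from open nodes, including those of $F$. Our term $d_u$ in $\delta_v$ is the amount already added there to the potential of $u$.

A *round* finds all the hangable nodes. Then, for each such $v$, it settles the subtree of $F$ rooted at $v$, giving all its nodes the distance $\delta_v$. Let $k$ be the number of rounds needed to reach $S=N$.

**Lemma 2:** *An open node $v$ is hangable if and only if*

*(a) $\delta_v=\Delta$, or*

*(b) $v$ is isolated in $F$ and $\delta_v\le\Delta+\alpha_v$.*

*In either case, $d_x=\delta_v$ for every node $x$ of the subtree rooted at $v$.*

**Proof:** Condition (a) implies Definition 1, since $\delta_u\ge\Delta$ and $\alpha_u\ge0$. If $v$ is isolated, then $R(v)=\{v\}$ and the definition reduces to (b). If $v$ is not isolated, take an arc of $F$ incident to $v$. Its head $u$ lies in $R(v)$ and has $\alpha_u=0$, so the definition forces (a).

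In case (a), Lemma 1 and the zero cost path from $v$ to $x$ give $\Delta\le d_x\le d_v\le\delta_v=\Delta$. In case (b) we have $x=v$, and Lemma 1 applies directly. □

**Theorem 1:** *The dual phase computes $d$ in $O(m+kn)$ time, and $k\le n-n_r$.*

**Proof:** By Lemma 2 the assigned distances are correct, and every round settles at least one node. Thus $k\le n-n_r$. In each round, $O(n)$ time suffices to find $\Delta$, the isolated nodes of $F$ and, in one top-down pass, the subtrees to be settled. Only the inequality in (b) remains to be tested, and we do this without computing $\alpha_v$.

Say that an arc $(u,v)$ *blocks* the open node $v$ if
$$u \text{ is open}\quad\text{and}\quad \Delta+\bar w_{uv}<\delta_v .$$
The inequality in (b) says exactly that no arc blocks $v$. From one round to the next, the open set shrinks and $\delta_v$ cannot increase. Also $\Delta$ cannot decrease, because by Lemma 1 it is the least distance of an open node. So an arc that does not block $v$ now never blocks it later.

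Keep a list of $BS(v)$, in any order. To test $v$, discard arcs from the front of the list until the first arc blocks $v$ or the list is empty. The inequality holds precisely in the latter case. A test takes constant time, plus constant time per discarded arc. There are at most $kn$ tests and $m$ discards. □

#### 3.2.2 The primal phases

Each primal phase starts with (2) in force.

**Definition 2:** A *starpath* consists of a simple path $Q$ from a node $i$ to a node $j$, all of whose arcs have $\bar c'\le0$, together with the *incoming star* $BS(i)\cap K^-$ and the *outgoing star* $FS(j)\cap K^-$. We allow $i=j$. Its *support* $P$ is $Q$, preceded by an arc of least $\bar c'$ in the incoming star and followed by an arc of least $\bar c'$ in the outgoing star. An empty star contributes no arc.

The support is a simple path, since a repeated node would close a negative cycle. Let $p$ and $q$ be its first and last nodes, and let $P_{uv}$ be its portion from $u$ to $v$.

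Just before step 1, we have $\bar w\ge0$ and $d=0$ by (2). Step 1 lowers some costs on the starpath and changes nothing else. Afterwards, therefore,
$$\bar w=\bar c'\le 0 \text{ on the starpath},\qquad \bar w\ge0\text{ elsewhere},\qquad d\le0. \tag{4}$$

**Lemma 3:** *After step 1, $d_v=\bar w(P_{pv})$ for every node $v$ of the support.*

**Proof:** Any simple path of $G$ uses at most one arc entering $i$, at most one arc leaving $j$, and each arc of $Q$ at most once. By (4), it therefore costs at least $\bar w(P)$. Apply this to a simple shortest path from $r$ to $q$. Two triangle inequalities and $d_p\le 0$ then give
$$\bar w(P)\ \le\ d_q\ \le\ d_v+\bar w(P_{vq})\ \le\ d_p+\bar w(P)\ \le\ \bar w(P).$$
Equality holds throughout, so $d_v=\bar w(P)-\bar w(P_{vq})=\bar w(P_{pv})$. □

**Corollary 2:** *Once its starpath is chosen, a primal phase takes $O(m+n\log n)$ time.*

**Proof:** Let $S$ consist of $r$ and the nodes of $P$. Every arc of the starpath has an end on $P$, so (4) implies (3). We know $d_r=0$, and Lemma 3 gives $d$ on $P$ in one pass. Now apply Corollary 1. Finding $P$ and performing steps 1 and 3 take $O(m)$ time. □

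#### 3.2.3 About the choice of the starpaths

A *selection rule* is any procedure that, when $K^-\ne\emptyset$, returns in $O(m)$ time a starpath with a non-empty outgoing star. For example, let $j$ be the tail of any pending arc. Walk backwards from $j$ along arcs with $\bar c'\le0$, without repeating a node, and stop anywhere.

The two procedures of [16, Section 3.2.3] are of this form. They choose the pending arc and the backward walk by a linear time visit of the arcs with $\bar c'\le0$, depth-first in one case and topological in the other.¹ Our proof does not depend on how these choices are made.

In the next two statements, $K^-$ is the pending set at the end of the dual phase, and $\nu$ is the number of nodes incident to its arcs.

**Theorem 2:** *With any selection rule, the number $h$ of primal phases is at most $\min\{\nu,|K^-|\}$, and these phases take $O(h(m+n\log n))$ time.*

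**Proof:** The node $j$ of a phase has a pending outgoing arc before that phase, and never has one afterwards. So $h$ is at most the number of distinct tails of arcs in $K^-$, which is at most both $\nu$ and $|K^-|$.² The time bound follows from Corollary 2. □

Combining (2) with Theorems 1 and 2, and extracting the tree as in Section 2, we obtain the main result.

**Theorem 3:** *Let $G$ be strongly connected, with no negative cycle under $c$ or $c'$. With any selection rule, the algorithm computes a shortest path tree and the distances for $c'$ in time*
$$O\big(m+h(m+n\log n)+kn\big),\qquad\text{where } h\le\min\{\nu,|K^-|\}\ \text{ and }\ k\le n-n_r\le n .$$

For $h\ge1$ this is exactly the bound $O(h(m+n\log n)+kn)$ of [16]. The additive term $m$ appears in Theorem 1 of [16] but is omitted from its Theorem 3. It is needed when $h=0$: if just the non-tree arcs all become more expensive, then $h=k=0$, yet the new costs must be read.

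¹ A topological visit needs an acyclic graph. Every cycle of arcs with $\bar c'\le0$ consists of zero arcs. It suffices to delete, inside each strongly connected component, the arcs outside a current shortest path tree. This takes $O(m)$ time and deletes no pending arc.

² The non-empty outgoing star is needed only for $h\le\nu$. Everything else holds as long as each starpath contains a pending arc. To see that it is needed, take $t\ge3$ and join $r$ to nodes $x_1,\dots,x_t,y_1,\dots,y_t$ by arcs of cost $0$, with return arcs of cost $t$. Add all arcs $(x_a,y_b)$, and let the cost of each fall from $0$ to $-a$. Each of these arcs is by itself a starpath with empty stars. Choosing them in order of increasing $a$ takes $t^2$ phases, whereas $\nu=2t$.

## 4 Conclusions

Both kinds of phase extend exact distances outwards from a set of nodes that covers the negative arcs. In the dual phase that set is the surviving fragment of the old tree. In a primal phase it is the root together with the support. Seen this way, the theorem needs neither linear programming duality, nor the analysis of the hanging algorithms in [14, 15], nor the notion of a Dijkstrable subgraph. The implementation also dispenses with the values $\alpha_v$ and with the four minima over ancestors and descendants used in [16].

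The primal argument uses the shape of a starpath only to ensure that $P$ touches every negative arc and that no simple path is cheaper than $P$. Other shapes have these properties. For instance, let $P$ be a simple path each of whose arcs has $\bar c'\le0$ and minimizes $\bar c'$ in the forward star of its tail. A simple path leaves each of these tails at most once, so all pending arcs leaving them can be released in one phase. We have not tested whether such phases help in practice.
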